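# A Short Proof of the KL–L0 Label Agreement Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

The KoALA detector of Li and Shoukry accepts an input when two nearest-prototype classifiers agree, one based on KL divergence and one on a thresholded $L_0$ count. Its main theorem says that a sufficiently large gap between two prototypes in a single coordinate prevents any bounded perturbation from moving both classifiers to the wrong class. We give a **short, self-contained proof** under the same assumptions, with two explicit thresholds for the gap. Either one proves the theorem. The first needs only $\log x\le x-1$ and the triangle inequality. The second comes from expanding one square, and it also covers inputs on which each classifier can be fooled separately. The theorem leaves its threshold unspecified, and we show by a five-dimensional example that the formula proposed in the original appendix is not a valid choice.

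## 1. Introduction

A detector of adversarial inputs is most useful in a safety-critical system when its guarantee can be checked. Li and Shoukry (2025) propose KoALA, which compares an embedding with class prototypes in two ways and abstains if the resulting labels differ. Their Theorem 3.1 states that no perturbation of size $\epsilon$ makes both comparisons favor a wrong class, provided that the true and wrong prototypes differ by more than some threshold $\Gamma_i(\epsilon)$ in some coordinate $i$.

The original argument is long. It uses a Taylor expansion with remainder, a case analysis over four index sets, and a nonconvex optimization problem treated through two KKT systems. It then solves a quadratic inequality and chooses the $L_0$ parameter $\tau$ to suit the input.

We instead assume that an attack succeeds and bound every coordinate gap from above. The bound is the threshold, and no optimal attack has to be found. The quality of the bound matters: prototypes are probability vectors, so $\Gamma_i=1$ would make the statement true but empty.

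This note makes three contributions:

- We prove the theorem in a few lines, with a threshold that is independent of the wrong prototype and of $\tau$. At the uniform prototype and for small budgets, it is within a factor 8 of the best such threshold in every dimension $d\ge3$.
- We give a second short proof that keeps the trade-off between the two classifiers. It certifies inputs on which neither classifier is robust alone.
- We show that the threshold had to change. The formula in the original appendix admits an undetected attack for every $\tau\in[0,1]$.

## 2. Related Work

**Certified detection.** The closest work is Li and Shoukry (2025), and we know of no other proof of their theorem. The detector, the assumptions and the idea that the two attacks compete for one energy budget are theirs. Our Proposition A.3 is a version of their necessary condition for an $L_0$ attack, with a shorter proof. Shumailov et al. (2020) and Zhang et al. (2026) certify detectors of other kinds. Our proofs invoke no result from these papers.

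**Margins of prototype classifiers.** Certifying a nearest-prototype classifier by the triangle inequality is an established technique (Crammer et al., 2002; Saralajew et al., 2020; Voráček and Hein, 2022). KL divergence is not a metric, but it lies between the squared Hellinger distance and the $\chi^2$ divergence (see Gibbs and Su, 2002). Our first proof combines these two known ideas.

**Joint robustness and screening.** Jonas and Evans (2020) note that a unanimous ensemble is robust whenever one member is, and that this test can miss jointly robust inputs. Our first threshold is a test of that kind. The second goes further by enclosing the intersection of a ball and a half-space in a smaller ball. That geometry is familiar from safe screening for the lasso (Xiang et al., 2014).

## 3. Methodology

### 3.1 The KoALA Detector

Throughout, $\|\cdot\|$ is the Euclidean norm and logarithms are natural. Square roots, quotients and absolute values of vectors are taken coordinatewise. Fix $\tau\in[0,1]$. For a prototype $c\in\mathbb R^d$ and an embedding $p\in\mathbb R^d$, put

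$$
\mu(c,p)=\frac{\|c-p\|_1}{d},\qquad g_k(c,p)=|c_k-p_k|-\tau\mu(c,p).
$$

The two scores are

$$
KL(c\|p)=\sum_{k=1}^d c_k\log\frac{c_k}{p_k},\qquad L_0(c,p)=\#\{k:g_k(c,p)>0\}.
$$

Each score predicts the class whose prototype minimizes it. The detector returns the common prediction if there is one, and abstains otherwise.

Let $p^*$ be the clean embedding and $\hat p=p^*+\delta$ the attacked one. Let $c^*$ be the true prototype and $\hat c$ the prototype of a wrong class. Write

$$
\Delta KL(p)=KL(\hat c\|p)-KL(c^*\|p),\qquad \Delta L_0(p)=L_0(\hat c,p)-L_0(c^*,p).
$$

A score *favors* $\hat c$ if its difference at $\hat p$ is at most $0$. Ties therefore count for the attacker.

### 3.2 Theoretical Guarantees

We use the four assumptions of Li and Shoukry.

- **A1** *Normalization:* Embeddings and prototypes are probability vectors with positive entries.
- **A2** *Energy budget:* $\|\delta\|\le\epsilon$.
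- **A3** *Relative bound:* $|\delta_k|\le\frac3{16}p_k^*$ for every $k$.
- **A4** *Clean agreement:* Both scores select the true class at $p^*$. As in the original proof, this means $\Delta KL(p^*)>0$ and $\Delta L_0(p^*)>0$.

Call $\delta$ *admissible* if A1–A3 hold for it. For such $\delta$,

$$
\min\{p_k^*,\hat p_k\}\ \ge\ \ell_k:=\max\left\{p_k^*-\epsilon,\ \tfrac{13}{16}p_k^*\right\}>0. \tag{1}
$$

**Separation threshold.** Define

$$
r=\left\|\frac{c^*-p^*}{\sqrt\ell}\right\|+\frac{\epsilon}{\sqrt{\min_k\ell_k}},\qquad
\Gamma_i^{\rm sep}(\epsilon)=4r\left(\sqrt{c_i^*}+r\right). \tag{2}
$$

**Exclusion threshold.** Define

$$
u=\frac{|\hat c-c^*|}{\ell},\qquad t=\frac{\Delta KL(p^*)}{\|u\|},\qquad n=\Delta L_0(p^*).
$$

By A4 we have $u\neq0$, $t>0$ and $1\le n\le d$. If $t>\epsilon$, set $\Gamma_i^{\rm exc}(\epsilon)=0$. Otherwise let $\rho=\sqrt{\epsilon^2-t^2}$. For each of the $2d$ pairs $(k,c)$ with $1\le k\le d$ and $c\in\{c^*,\hat c\}$, put

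$$
\gamma_{k,c}=\frac{t\,u_k}{|g_k(c,p^*)|-\rho-\tau\epsilon/\sqrt d}, \tag{3}
$$

read as $+\infty$ when the denominator is not positive. Let $\gamma$ be the $n$-th largest of these numbers, counted with multiplicity, and set $\Gamma_i^{\rm exc}(\epsilon)=\ell_i\gamma$.

**Theorem 3.1.** *Assume A1–A4, and let $\Gamma_i(\epsilon)=\min\{\Gamma_i^{\rm sep}(\epsilon),\Gamma_i^{\rm exc}(\epsilon)\}$. If $|c_i^*-\hat c_i|>\Gamma_i(\epsilon)$ for at least one coordinate $i$, then there is no admissible perturbation under which KL and $L_0$ both favor $\hat c$.*

If the gap condition holds for every wrong class, the detector therefore either abstains or returns the true class. The theorem applies at the detector's given $\tau$, and neither threshold depends on $\delta$.

The two thresholds serve different purposes. The first is fixed before $\hat c$ is chosen, so it says how far apart to place the prototypes. It is informative when $p^*$ is close to $c^*$ and $\epsilon$ is small. The second, like the original formula, depends on the clean embedding and on both prototypes. It can be infinite, but it can also certify inputs on which both scores are vulnerable.

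**Proof Sketch for Theorem 3.1.** Appendix A gives every detail. Suppose that both scores favor $\hat c$.

(i) *The prototypes are close* (Proposition A.1). Both lie within Hellinger distance $r$ of $\hat p$, so every gap is at most $\Gamma_i^{\rm sep}$. This step alone proves the theorem as Li and Shoukry state it.

(ii) *Necessary condition for the KL attack* (Proposition A.2). The vector $|\delta|$ lies within distance $\rho$ of $tu/\|u\|$, which bounds each $|\delta_k|$ from above.

(iii) *Necessary condition for the $L_0$ attack* (Proposition A.3). At least $n$ of the tests $g_k>0$ change outcome, and each change bounds some $|\delta_k|$ from below.

(iv) *Conclusion.* The bounds in (ii) and (iii) are compatible only if $\|u\|\le\gamma$. Then every gap is at most $\Gamma_i^{\rm exc}$.

## 4. Examples

The following two-class examples measure the strength of the theorem. The proof does not use them.

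### 4.1 Ex. 1: Size of the Separation Threshold

• **Objective:** We check that $\Gamma^{\rm sep}$ is nonvacuous and of the right order. Take $d\ge3$, $p^*=c^*=(1/d,\dots,1/d)$ and $0<\epsilon\le 3/(16d)$.

• **Results and Analysis:** Here $r\le4\epsilon\sqrt{d/13}$, so

$$
\Gamma_i^{\rm sep}(\epsilon)\le\frac{16\epsilon}{\sqrt{13}}+\frac{64d\epsilon^2}{13}<5.4\,\epsilon<\frac{1.02}{d}.
$$

By comparison, gaps can be arbitrarily close to $1-1/d$.

For a lower bound, let $\delta=\frac{\epsilon}{\sqrt2}(e_i-e_j)$ with $j\ne i$, and let $\hat c=c^*+\delta$. The clean $L_0$ scores of $c^*$ and $\hat c$ are $0$ and $2$, and A1–A4 hold. Since $\hat p=\hat c$, the attack fools both scores. Every valid threshold that is independent of $\hat c$ is thus at least $\epsilon/\sqrt2$, and ours is less than 8 times this value.

### 4.2 Ex. 2: Each Score Can Be Fooled, but Not Both

• **Objective:** We show that Theorem 3.1 captures mutual exclusion. Take $d=9$, $\tau=3/4$ and $p^*$ uniform. For small $h>0$, let $\epsilon=10h$, $c^*=p^*+ha$ and $\hat c=p^*+hb$, where

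$$
\begin{aligned}
a&=(250,-250,0,44,-44,0,0,0,0),\\
b&=(150,150,-300,44,-44,0,0,0,0).
\end{aligned}
$$

• **Results and Analysis:** All claims below hold for sufficiently small $h$. Every $\delta=hx$ with $\sum_kx_k=0$ and $\|x\|\le10$ is admissible. For fixed zero-sum vectors $x$ and $y$, Taylor's theorem gives

$$
KL(p^*+hy\,\|\,p^*+hx)=\tfrac92h^2\|y-x\|^2+O(h^3).
$$

Since $\|b\|^2-\|a\|^2=10^4$, we have $\Delta KL(p^*)>0$. The clean cutoffs $\tau\mu$ for $c^*$ and $\hat c$ are $49h$ and $\frac{172}3h$, so the $L_0$ scores are $2$ and $3$. Hence A4 holds with $n=1$.

*KL can be fooled.* We have $\|b-a\|=100\sqrt{26}$. For $x=10(b-a)/\|b-a\|$,

$$
\|b-x\|^2-\|a-x\|^2=10^4-2000\sqrt{26}<0.
$$

*$L_0$ can be fooled.* For $x=7(e_5-e_4)$, the residual entries $\pm44h$ become $\pm51h$. The cutoffs become $\frac{301}6h<51h$ and $\frac{117}2h>51h$. The scores of $c^*$ and $\hat c$ are then $4$ and $3$.

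*They cannot be fooled together.* As $h\to0$, we have $t/h\to50/\sqrt{26}<10$ and $\rho/h\to10/\sqrt{26}<2$. Hence $\rho+\tau\epsilon/\sqrt d<4.5h$. For $k\ge4$ we have $u_k=0$ and $|g_k(c,p^*)|\ge5h$ for both prototypes, so $\gamma_{k,c}=0$. For $k\le3$ we have $|g_k(c,p^*)|\ge49h$. All the $\ell_k$ are equal, so

$$
\Gamma_2^{\rm exc}(\epsilon)\le\frac{10h\cdot400h}{44.5h}<90h<400h=|c_2^*-\hat c_2|,
$$

and Theorem 3.1 applies.

### 4.3 Ex. 3: Comparison Against the Original Threshold

• **Objective:** We show that the formula at the end of Appendix F of Li and Shoukry (2025) cannot serve as the threshold. Put $v=(\hat c-c^*)/p^*$, $\Delta=\Delta KL(p^*)$ and

$$
R_i=\left(\frac{\mu(\hat c,p^*)+\|\delta\|_1/d}{\mu(c^*,p^*)}-1\right)|c_i^*-p_i^*|.
$$

In this notation, their formula is

$$
\Gamma_i^{\rm LS}=\max\left\{\frac{R_i}{1-\epsilon/(\|v\|p_i^*)},\ \frac{\sqrt{\epsilon^2-\Delta^2/\|v\|^2}+R_i}{1-\operatorname{sgn}(v_i)\,\Delta/(\|v\|^2p_i^*)}\right\}.
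$$

• **Results and Analysis:** Take $\epsilon=0.015$ and

$$
\begin{aligned}
p^*&=\tfrac1{100}(20,20,20,20,20), & \hat p&=\tfrac1{100}(21,19,20,20,20),\\
c^*&=\tfrac1{100}(20,20,20,21,19), & \hat c&=\tfrac1{100}(22,19,19,20,20).
\end{aligned}
$$

In each of the four prototype–embedding pairs, $\mu\le0.008$ and every nonzero residual entry has magnitude at least $0.01$. The following scores therefore hold for every $\tau\in[0,1]$, with KL rounded.

| Embedding | $10^3\,KL(c^*\Vert\cdot)$ | $10^3\,KL(\hat c\Vert\cdot)$ | $L_0(c^*,\cdot)$ | $L_0(\hat c,\cdot)$ |
|---|---|---|---|---|
| $p^*$ | **0.500** | 1.477 | **2** | 3 |
| $\hat p$ | 1.001 | **0.489** | 4 | **2** |

Thus A1–A4 hold, and both scores strictly prefer the wrong class after the attack. However, $R_1=0$, $v_1>0$, $\|v\|^2=0.02$ and $0<\Delta<0.001$. The radicand and both denominators are positive, and

$$
\Gamma_1^{\rm LS}<\frac{0.015}{1-1/4}=0.02=|c_1^*-\hat c_1|.
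$$

The gap exceeds the proposed threshold, yet the attack goes undetected. The original argument treats the coordinate with the large gap as the one whose $L_0$ test the attacker must overturn. Here coordinate 1 still counts against $\hat c$ after the attack, and other tests change instead. This is why (3) ranges over all $2d$ tests.

## Impact Statement

A shorter proof makes a security guarantee easier to audit. As in the original work, the guarantee concerns perturbations of the embedding, and transferring it to input space requires bounds on the encoder. Ex. 3 shows that certificates computed from $\Gamma^{\rm LS}$ should be recomputed. It does not bear on the measured detection rates of KoALA.

## A. Proof of Theorem 3.1

Throughout, A1–A4 hold and $\delta$ is admissible. Section A.1 is the whole proof for $\Gamma^{\rm sep}$. The proof for $\Gamma^{\rm exc}$ is independent of it.

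### A.1 A successful attack requires close prototypes

**Proposition A.1.** *If KL favors $\hat c$, then $|c_i^*-\hat c_i|\le\Gamma_i^{\rm sep}(\epsilon)$ for every $i$.*

*Proof.* Let $c$ be either prototype. Applying $\log x\le x-1$ at $x=\sqrt{\hat p_k/c_k}$ and at $x=c_k/\hat p_k$ gives, by A1,

$$
\big\|\sqrt c-\sqrt{\hat p}\big\|^2=2\sum_kc_k\left(1-\sqrt{\frac{\hat p_k}{c_k}}\right)\le KL(c\|\hat p)\le\sum_kc_k\left(\frac{c_k}{\hat p_k}-1\right)=\left\|\frac{c-\hat p}{\sqrt{\hat p}}\right\|^2 .
$$

The hypothesis, the upper bound, (1) and the triangle inequality yield

$$
KL(\hat c\|\hat p)\le KL(c^*\|\hat p)\le\left\|\frac{c^*-p^*-\delta}{\sqrt\ell}\right\|^2\le r^2 .
$$

By the lower bound, $\sqrt{\hat c}$ and $\sqrt{c^*}$ both lie within $r$ of $\sqrt{\hat p}$, and hence within $2r$ of each other. Therefore

$$
|\hat c_i-c_i^*|=\left|\sqrt{\hat c_i}-\sqrt{c_i^*}\right|\left(\sqrt{\hat c_i}+\sqrt{c_i^*}\right)\le2r\left(2\sqrt{c_i^*}+2r\right)=\Gamma_i^{\rm sep}(\epsilon).\qquad\blacksquare
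$$

### A.2 Necessary condition for fooling the KL score

**Proposition A.2.** *If KL favors $\hat c$, then $t\le\epsilon$ and $|\delta_k|\le tu_k/\|u\|+\rho$ for every $k$.*

*Proof.* By (1) and the mean value theorem, $|\log\hat p_k-\log p_k^*|\le|\delta_k|/\ell_k$. Since $\Delta KL(\hat p)\le0$,

$$
t\|u\|\le\Delta KL(p^*)-\Delta KL(\hat p)=\sum_k(\hat c_k-c_k^*)(\log\hat p_k-\log p_k^*)\le\langle u,|\delta|\rangle .
$$

As $t>0$, it follows that

$$
0\le\left\|\,|\delta|-\frac{tu}{\|u\|}\right\|^2=\|\delta\|^2-2t\,\frac{\langle u,|\delta|\rangle}{\|u\|}+t^2\le\epsilon^2-t^2 .
$$

Thus $t\le\epsilon$, and each coordinate of $|\delta|-tu/\|u\|$ is at most $\rho$. $\blacksquare$

### A.3 Necessary condition for fooling the $L_0$ score

**Proposition A.3.** *If $L_0$ favors $\hat c$, then at least $n$ of the $2d$ pairs $(k,c)$ satisfy $|g_k(c,p^*)|\le|\delta_k|+\tau\epsilon/\sqrt d$.*

*Proof.* The function $\Delta L_0$ is a signed sum of the $2d$ indicators of $g_k(c,\cdot)>0$. It falls from $n$ at $p^*$ to at most $0$ at $\hat p$, so at least $n$ indicators change. For each of these, $0$ lies in the closed interval between $g_k(c,p^*)$ and $g_k(c,\hat p)$. The triangle inequality and $\|\delta\|_1\le\sqrt d\,\epsilon$ then give

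$$
|g_k(c,p^*)|\le|g_k(c,p^*)-g_k(c,\hat p)|\le|\delta_k|+\frac{\tau\|\delta\|_1}{d}\le|\delta_k|+\frac{\tau\epsilon}{\sqrt d}.\qquad\blacksquare
$$

### A.4 Proof of Theorem 3.1

Suppose that both scores favor $\hat c$. By Propositions A.2 and A.3, we have $t\le\epsilon$, and at least $n$ pairs $(k,c)$ satisfy

$$
|g_k(c,p^*)|-\rho-\frac{\tau\epsilon}{\sqrt d}\le\frac{tu_k}{\|u\|}.
$$

Each such pair has $\gamma_{k,c}\ge\|u\|$. This follows by rearranging if the left side is positive, and otherwise $\gamma_{k,c}=+\infty$. Hence $\gamma\ge\|u\|$, and for every $i$,

$$
|c_i^*-\hat c_i|=\ell_iu_i\le\ell_i\|u\|\le\ell_i\gamma=\Gamma_i^{\rm exc}(\epsilon).
$$

Proposition A.1 gives the same bound with $\Gamma_i^{\rm sep}(\epsilon)$. So no coordinate gap exceeds $\Gamma_i(\epsilon)$, contrary to the hypothesis. $\blacksquare$
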